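\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}{Remark}
\def\E{\mathrm E}
\def\R{\mathbb{R}}
\def\lip{{\rm Lip}}
\def\1{{\bf 1}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Leverage, third moments and an Efimov effect\\ in the long memory quadratic ARCH model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the model $r_t=\zeta_t\sigma_t$, $\sigma_t^2=c^2+(a+\sum_{j\ge1}b_jr_{t-j})^2+\gamma\sigma_{t-1}^2$, with $a\ne0$ and $\E|\zeta_0|^3<\infty$, on its whole covariance stationarity region $\theta:=\sum b_j^2/(1-\gamma)<1$. If $ab_1<0$, all $ab_j\le0$ and $\E\zeta_0^3\le0$, we prove the leverage effect at every lag whenever $\E|r_t|^3<\infty$. Earlier results required $\theta<1/5$.

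For $b_j=\beta j^{d-1}$, $0<d<1/2$, and $\E\zeta_0^3=0$ we find a phase transition at the root $d_*\approx0.4709$ of
$$2(1-2d)\,\Gamma(d/2)^2=\Gamma(2d)\,\Gamma(1-d).$$
For every $\gamma$, the leverage function of the process started from zero has a finite limit for all $\theta<1$ if and only if $d\ge d_*$. If $d<d_*$, then $\E|r_t|^3=\infty$ for $\theta$ near $1$, and the leverage equation is singular along a sequence $\theta_k\to1$ with an explicit exponential rate, as in the Efimov effect for three quantum particles. If $\gamma\le0.01$ and $\E|\zeta_0|^3\le3$, finite variance implies a finite third absolute moment for all $\beta$ if and only if $d\ge d_*$. For other $\gamma$ and innovations we obtain this implication only for $d$ close to $1/2$. For $d>d_*$ we also find the critical exponent of the limiting skewness of aggregated returns.
\end{abstract}

\section{Introduction}

Grublyt\.e and \v Skarnulis \cite{GS}, building on Doukhan et al.~\cite{DGS}, introduced the volatility equation
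\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad \sigma_t^2=Q^2\Big(a+\sum_{j=1}^\infty b_jr_{t-j}\Big)+\gamma\sigma_{t-1}^2 .
\end{equation}
Here $\sigma_t\ge0$, the $\zeta_t$ are i.i.d.\ with mean $0$ and variance $1$, $0\le\gamma<1$, and $Q$ is Lipschitz. The main example is the generalized quadratic ARCH (GQARCH) model,
\begin{equation}\label{quad}
Q(x)=\sqrt{c^2+x^2}.
\end{equation}
For $c=\gamma=0$ and symmetric innovations it has the law of Robinson's LARCH model \cite{Rob}, \cite{GRS}. When $a\ne0$, the GQARCH model has a stationary solution with finite variance if and only if
\begin{equation}\label{theta}
\theta:=\frac{B_2}{1-\gamma}<1,\qquad B_2:=\sum_{j=1}^\infty b_j^2 ,
\end{equation}
see (\cite{GS}, Thm.~4). Long memory is modelled by
\begin{equation}\label{power}
b_j=\beta j^{d-1},\qquad 0<d<1/2,\quad\beta\ne0 .
\end{equation}

These models were designed to combine long memory with the leverage effect, that is, negativity of $h_t:=\E r_0r_t^2$, $t\ge1$. This is a third order property, and it has been established only on a small part of the region \eqref{theta}. The leverage theorems of \cite{GLRS}, \cite{DGS} and \cite{GS} all require $\theta<1/5$, and the conditions for higher moments in (\cite{GS}, Thms.~4 and 5) keep $\theta$ away from $1$. In contrast, the two quadratic models fitted to the S\&P~500 in \cite{GS} have $\theta\approx0.65$ and $\theta\approx0.64$. Borland and Bouchaud \cite{BB} found that a related model matches the data only close to its instability. Finiteness of $\E|r_t|^3$ is also the moment assumption under which quasi-maximum likelihood is shown to be consistent in \cite{GSS}.

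The present paper studies the third order structure on all of \eqref{theta}. Put
\begin{equation}\label{rho}
\delta:=1-2d,\qquad \rho(x):=\frac{2\delta\,\Gamma(x)\Gamma(d-x)}{\Gamma(2d)\Gamma(1-d)},\qquad \rho_*=\rho_*(d):=\rho(d/2),
\end{equation}
and let $d_*\approx0.4709$ be the unique root of $\rho_*(d)=1$.

The results are as follows. Sec.~2 shows that the moments of the GQARCH volatility started from zero increase to the stationary moments. Sec.~3 deduces that, under the natural sign conditions, leverage holds whenever $\E|r_t|^3<\infty$ (Theorem~\ref{lev}). For $\E\zeta_0^3=0$ and coefficients of one sign, the leverage function of the started process stays bounded if and only if an explicit weighted Hankel matrix has norm less than one (Theorem~\ref{crit}). Sec.~4 proves that, under \eqref{power} and for every $\gamma$, this norm condition holds on all of \eqref{theta} exactly when $d\ge d_*$. For $d<d_*$, infinitely many eigenvalues of the matrix cross $1$ as $\theta\uparrow1$ (Theorem~\ref{efimov}).

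Sec.~5 passes from signed to absolute moments. For $\gamma\le0.01$ and innovations with $\E\zeta_0^3=0$ and $\E|\zeta_0|^3\le3$, the Gaussian law among them, {\it every finite variance solution of \eqref{model}, \eqref{quad}, \eqref{power} with $a\neq 0$ has a finite third absolute moment if and only if $d\ge d_*$} (Corollary~\ref{main}). Thus for $d\ge d_*$ the second and third moments are lost at the same parameter value, which does not happen in the Gaussian GARCH(1,1) model. The sufficient condition extends to every Lipschitz $Q$ (Theorem~\ref{third}). For arbitrary $\gamma$ we prove it only for $d$ near $1/2$. Sec.~6 shows that for $d>d_*$ the skewness of aggregated returns has a critical exponent determined by the equation $\rho(x)=1$.

Several ideas come from other fields. The leverage equation of \cite{GLRS}, \cite{DGS}, \cite{GS} turns out to have the structure of the Skorniakov--Ter-Martirosian equation \cite{STM} for three quantum particles, with $\theta=1$ as the threshold at which two particles bind. Efimov \cite{Efi} discovered that at this threshold three particles have infinitely many bound states. His effect sets in at a fractional space dimension near $2.3$ \cite{NFJG}, of which $d_*$ is the analogue, and it has a polymer counterpart \cite{MBST}. Our eigenvalue count follows the scheme of Sobolev \cite{Sob}. Propagation of convexity, used in sec.~2, is a known tool for GARCH and Volterra equations \cite{BPSY}, \cite{JP}. Sec.~5 uses Lindeberg's replacement method in the spirit of \cite{Tsai}, and a positive process modelled on the partition function of a disordered pinning model, see \cite{WY}. For two-dimensional polymers, which correspond to the borderline value $d=1/2$, the third moment at criticality was studied in \cite{CSZ}.

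\section{Stationary solution}

Write $\mu_p:=\E\zeta_0^p$, $|\mu|_p:=\E|\zeta_0|^p$ and ${\cal F}_t:=\sigma(\zeta_s,s\le t)$. If $\lip_Q^2\theta<1$, then \eqref{model} has a unique stationary adapted $L^2$-solution (\cite{GS}, Thm.~4), which we denote by $\{r_t,\sigma_t\}$. In the case \eqref{quad},
$$m_2:=\E r_0^2=\frac{a^2+c^2}{1-\gamma-B_2}.$$
The {\it started process} $\{\bar r_t,\bar\sigma_t\}$ vanishes for $t\le0$ and satisfies \eqref{model}, with the same innovations, for $t\ge1$. We put $Y_t:=a+\sum_{j\ge1}b_j\bar r_{t-j}$.

\begin{prop}\label{start}
(i) If $\lip_Q^2\theta<1$, then $\E(\sigma_n-\bar\sigma_n)^2\to0$.

\noi (ii) Let $Q$ be as in \eqref{quad}, $\theta<1$, $p\ge2$ and $|\mu|_p<\infty$. Then $\E\bar\sigma_n^p\uparrow\E\sigma_0^p\le\infty$. If the limit is finite, then $\E|\sigma_n-\bar\sigma_n|^p\to0$.
\end{prop}

\noi{\it Proof.} (i) Let $e_t:=\E(\sigma_t-\bar\sigma_t)^2$, so that $e_t=\E\sigma_0^2$ for $t\le0$. The triangle inequality in $\R^2$ and orthogonality of martingale differences give
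$$e_t\le\gamma e_{t-1}+\lip_Q^2\sum_{j\ge1}b_j^2e_{t-j},\qquad t\ge1.$$
Since $\gamma+\lip_Q^2B_2<1$, the sequence $e_t$ is bounded and its upper limit is zero.

(ii) Fix $T\ge1$. For $y=(y_0,\dots,y_T)\in\R^{T+1}$ and $1\le t\le T$ let
$$s_t(y,z_1,\dots,z_{t-1}):=\Big(\gamma^ty_0^2+\sum_{u=1}^t\gamma^{t-u}\Big[c^2+\Big(y_u+\sum_{0<v<u}b_{u-v}z_v\Big)^2\Big]\Big)^{1/2}.$$
This is the Euclidean norm of an affine map, hence convex. Define $F_T:=s_T^p$ and
$$F_t(y,z_1,\dots,z_{t-1}):=\E F_{t+1}(y,z_1,\dots,z_{t-1},\zeta_0s_t),\qquad t<T.$$
If $F$ is convex, then $(w,s)\mapsto\E F(w,\zeta_0s)$ is convex. It is also nondecreasing in $s\ge0$, because by Jensen's inequality it is minimal at $s=0$. By backward induction every $F_t$ is convex. Moreover, $F_1$ is even in $y_0$.

We have $\E\bar\sigma_T^p=F_1(0,a,\dots,a)$. Also $\E\sigma_T^p=\E F_1(y)$ for the ${\cal F}_0$-measurable vector with $y_0=\sigma_0$ and $y_u=a+\sum_{v\le0}b_{u-v}r_v$. Therefore
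$$\E\sigma_T^p\ge F_1(\E\sigma_0,a,\dots,a)\ge F_1(0,a,\dots,a)=\E\bar\sigma_T^p .$$
The same argument applied to the started process from time $1$ gives $\E\bar\sigma_{T+1}^p\ge\E\bar\sigma_T^p$. By (i), $\bar\sigma_n$ converges in law to $\sigma_0$, so Fatou's lemma identifies the limit of $\E\bar\sigma_n^p$. If this limit is finite, then $\{\bar\sigma_n^p\}$ is uniformly integrable, and the last claim follows from (i). \hfill$\Box$

\section{Leverage}

In this section and the next, $Q$ is given by \eqref{quad}, $a\ne0$, $\theta<1$ and $|\mu|_3<\infty$. Define $U_j\ge0$ by
$$\sum_{j\ge0}U_jz^j=\frac1{D(z)},\qquad D(z):=1-\gamma z-\sum_{j\ge1}b_j^2z^j .$$
Then $\sum_jU_j=1/(1-\gamma-B_2)$, and all $U_j$ are positive if $b_1\ne0$. Products of sequences are pointwise, and $(U*f)_t:=\sum_{s=1}^tU_{t-s}f_s$.

\begin{theo}\label{lev}
Let $ab_1<0$, $ab_j\le0$ for all $j$, and $\mu_3\le0$. If $\E|r_0|^3<\infty$, then
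$$h_t\le2am_2(U*b)_t<0\qquad\mbox{for all }t\ge1 .$$
If instead $ab_1>0$, all $ab_j\ge0$ and $\mu_3\ge0$, both inequalities are reversed.
\end{theo}

\noi{\it Proof.} The model is unchanged when $a$ and all $b_j$ change sign. Changing the signs of all $\zeta_t$ and all $b_j$ replaces $r_t$ by $-r_t$. So we may assume $a>0$, $b_j\ge0$ and $\mu_3\ge0$.

For $n,t\ge1$ put $h_t^{(n)}:=\E\bar r_n\bar r_{n+t}^2=\E\bar r_n\bar\sigma_{n+t}^2$ and
\begin{equation}\label{phin}
\phi_t^{(n)}:=\E\Big[\bar\sigma_n^2\Big(a+\sum_{i\ge1}b_{t+i}\bar r_{n-i}\Big)\Big]
=a\,\E\bar\sigma_n^2+\sum_{0<i<n}b_{t+i}h_i^{(n-i)} .
\end{equation}
Conditioning on ${\cal F}_n$ gives
$$\E\bar r_nY_{n+t}^2=2b_t\phi_t^{(n)}+b_t^2\mu_3\E\bar\sigma_n^3+\sum_{0<i<t}b_{t-i}^2h_i^{(n)} .$$
The left side equals $h_t^{(n)}-\gamma h_{t-1}^{(n)}$, where $h_0^{(n)}:=\E\bar r_n\bar\sigma_n^2=0$. Hence
\begin{equation}\label{hn}
h^{(n)}=U*\big(2b\,\phi^{(n)}+\mu_3\E\bar\sigma_n^3\,b^2\big).
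\end{equation}
By \eqref{phin}, \eqref{hn} and induction on $n$, we get $h^{(n)}\ge2a\,\E\bar\sigma_n^2\,(U*b)$. Proposition~\ref{start} with $p=2$ and $p=3$ gives $\E\bar\sigma_n^2\to m_2$ and $h_t^{(n)}\to h_t$. \hfill$\Box$

\medskip

Let now $\mu_3=0$. The leverage equation of (\cite{GS}, sec.~4) can be written as
\begin{equation}\label{leveq}
h_t-\gamma h_{t-1}-\sum_{0<i<t}b_{t-i}^2h_i-2b_t\sum_{i\ge1}b_{t+i}h_i=2am_2b_t,\qquad t\ge1,\quad h_0:=0 .
\end{equation}
We call it {\it singular} if its left side vanishes for some nonzero $h\in\ell^2$. For $n,s,t\ge1$ put
$$L_n:=\sum_{i\ge0}U_i|b_{n+i}|,\qquad P_{ts}:=2L_{t+s}|b_s|,\qquad A_{ts}:=2|b_tb_s|^{1/2}L_{t+s},$$
and let $\Phi:=\sum_{k\ge0}P^k\1$, where $\1=(1,1,\dots)$. Minkowski's inequality gives $\|L\|_{\ell^2}\le B_2^{1/2}/(1-\gamma-B_2)$. Since $\sum_{s+t=n}|b_sb_t|\le B_2$, the symmetric matrix $A$ is Hilbert--Schmidt on $\ell^2$, with
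\begin{equation}\label{HS}
\|A\|\le\|A\|_{HS}\le2\theta/(1-\theta).
\end{equation}

\begin{theo}\label{crit}
Let $\mu_3=0$, and let all $b_j$ be nonzero and of the same sign. Then
\begin{equation}\label{hinf}
h_t^\infty:=\lim_{n\to\infty}\E\bar r_n\bar r_{n+t}^2=2am_2\big(U*(b\Phi)\big)_t\in[-\infty,\infty],
\end{equation}
and $h^\infty=h$ if $\E|r_0|^3<\infty$. Moreover:

\noi (i) if $\|A\|<1$, then $\Phi$ is bounded and $h^\infty\in\ell^2$;

\noi (ii) if $\|A\|\ge1$, then $|h_t^\infty|=\infty$ for all $t$, and $\E|r_0|^3=\infty$;

\noi (iii) equation \eqref{leveq} is singular if and only if $1$ is an eigenvalue of $A$.
\end{theo}

\noi{\it Proof.} Again take $a>0$ and $b_j>0$. Note the identity
\begin{equation}\label{Pid}
2\sum_{i\ge1}b_{t+i}\big(U*(bf)\big)_i=(Pf)_t ,
\end{equation}
valid for $f$ nonnegative or bounded. We know that $\E\bar\sigma_n^2\uparrow m_2$ and $\Phi=\1+P\Phi$. Induction in \eqref{phin} and \eqref{hn} therefore shows that $\phi^{(n)}$ increases with $n$ and does not exceed $am_2\Phi$. Its limit solves $\phi=am_2\1+P\phi$, so it equals $am_2\Phi$. This proves \eqref{hinf}. If $\E|r_0|^3<\infty$, then $h^\infty=h$ by Proposition~\ref{start}.

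The row sums of $P$ are at most $2B_2^{1/2}(\sum_{n>t}L_n^2)^{1/2}$, which tends to $0$. So $P$, acting on $\ell^\infty$, is the norm limit of the finite rank operators obtained by keeping its first $M$ rows. The nonzero spectrum of such an operator is that of the $M\times M$ corner of $P$. This corner is similar to the $M\times M$ corner of $A$, and the latter converges to $A$ in norm. The spectrum is norm continuous at compact operators \cite{New}. Hence $P$ on $\ell^\infty$ and $A$ on $\ell^2$ have the same spectrum, which gives (i).

By the Perron--Frobenius theorem, $\|A\|$ is an eigenvalue of $A$ with a strictly positive unit eigenvector $v$. Thus
$$(P^{2k}\1)_1\ge(P^{2k})_{11}=(A^{2k})_{11}\ge\|A\|^{2k}v_1^2 .$$
If $\|A\|\ge1$, then $\Phi_1=\infty$, and (ii) follows from \eqref{hinf}.

Finally, $h\in\ell^2$ annihilates the left side of \eqref{leveq} if and only if $h=2U*(bf)$, where $f_t:=\sum_ib_{t+i}h_i$. By \eqref{Pid}, such $h$ correspond one-to-one to the solutions $f\in\ell^\infty$ of $f=Pf$. This gives (iii). \hfill$\Box$

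\medskip

\noi{\bf Example: asymmetric GARCH(1,1).} Let $b_1=b$ and $b_j=0$ for $j\ge2$. Then $A=0$, and for $\mu_3=0$ relations \eqref{phin}, \eqref{hn} give $h_t^{(n)}\to2abm_2(\gamma+b^2)^{t-1}$, in agreement with (\cite{GS}, sec.~2). For Gaussian innovations, convexity and symmetry in $a$ give $\E\sigma_1^3\ge\E(\gamma+b^2\zeta_0^2)^{3/2}\,\E\sigma_0^3$. The first factor on the right exceeds $1$ for $\theta$ near $1$. So the third moment is lost before the variance, and $\|A\|<1$ alone does not imply $\E|r_0|^3<\infty$.

\section{Long memory}

We first check that $d_*$ is well defined. With $\psi:=\Gamma'/\Gamma$,
$$(\log\rho_*)'(d)=-\frac2\delta-\frac1d+\psi(1-d)+\big[\psi(1+d/2)-\psi(1+2d)\big]-\psi(1+2d)<0,$$
because $\psi$ is increasing and $-1<\psi(1)<0$. Thus $\rho_*$ decreases from $\infty$ to $0$ on $(0,1/2)$. As $\rho_*(0.47)\approx1.034$, we have $d_*>0.47$.

In the next theorem $\gamma$ and $d$ are fixed, and $\theta$ varies with $\beta$.

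\begin{theo}\label{efimov}
Let $\mu_3=0$ and $0\le\gamma<1$.

\noi (i) Assume \eqref{power} with $d\ge0.46$. Then $\|A\|\le\theta\rho_*$. In particular, if $d\ge d_*$, then $h^\infty$ is finite for every $\theta<1$.

\noi (ii) Let $0<d<d_*$ and $b_j=\beta u_j$, where $u_j>0$ and $u_j\sim j^{d-1}$. There is $\theta_1\in[1/3,1)$, depending only on $\gamma$ and $(u_j)$, such that $h^\infty$ is finite if and only if $\theta<\theta_1$. For $\theta_1\le\theta<1$ we have $\E|r_0|^3=\infty$.

\noi (iii) Assume \eqref{power} with $d<d_*$. The values of $\theta<1$ at which \eqref{leveq} is singular, counted with the multiplicity of the eigenvalue $1$ of $A$, form an infinite sequence $\theta_1\le\theta_2\le\cdots$, and
$$\lim_{k\to\infty}(1-\theta_k)^{1/k}=e^{-\pi\delta/\omega},$$
where $\omega>0$ is the unique root of $\rho(d/2+i\omega)=1$.
\end{theo}

We may take $\beta>0$. Let $B(\cdot,\cdot)$ be the beta function, and put
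$$\kappa:=\frac{2\delta\,\Gamma(d)}{\Gamma(2d)\Gamma(1-d)},\qquad g:=\frac{\Gamma(2d)}\delta,\qquad N:=(1-\theta)^{-1/\delta},\qquad e_x:=(t^{-x})_{t\ge1}.$$
Then $\rho(x)=\kappa B(x,d-x)$. Under \eqref{power} we have $P_{ts}=s^{d-1}\ell_{t+s}$ and $A_{ts}=(st)^{(d-1)/2}\ell_{t+s}$, where $\ell_n:=2\beta L_n$. In this section and in sec.~6, the constants $C$ and those implied by $\asymp$ and $O(\cdot)$ depend only on $d$ and $\gamma$. The proof of the theorem rests on the following estimates.

\begin{lem}\label{kernel}
Assume \eqref{power}.

\noi (i) For $1/2\le\theta<1$ and $n\ge1$,
\begin{gather}
\ell_n\asymp n^{-d}\min\{1,(N/n)^\delta\},\qquad \sum_{j<n}U_j\asymp\min\{n,N\}^\delta,\label{order}\\
|n^d\ell_n-\kappa|\le C\big((n/N)^\delta+n^{-2d}\big).\label{approx}
\end{gather}
(ii) For $d\ge0.46$ and $0<\theta<1$,
\begin{gather}
\ell_n\le\theta\kappa n^{-d}(1+\delta n^{-2d}),\label{upper}\\
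Pe_{d/2}\le\theta\rho_*\,(e_{d/2}-0.3\,e_d).\label{hardy}
\end{gather}
Moreover, $Pe_x\le e_x$ if $0<x<d$ and $\rho(x)=1$.
\end{lem}

\noi{\it Proof.} Since $j^{d-1}=\Gamma(1-d)^{-1}\int_0^\infty e^{-\lambda j}\lambda^{-d}d\lambda$,
\begin{equation}\label{laplace}
\ell_n=\frac\kappa{\Gamma(d)}\int_0^\infty e^{-\lambda n}\lambda^{d-1}\,\frac{g\lambda^\delta}{\Delta(\lambda)}\,d\lambda ,
\end{equation}
where
\begin{gather*}
\Delta(\lambda):=\frac{D(e^{-\lambda})}{\beta^2}=\frac{(1-\gamma)N^{-\delta}+\gamma(1-e^{-\lambda})}{\beta^2}+\Delta_0(\lambda),\\
\Delta_0(\lambda):=\sum_{j\ge1}j^{-1-\delta}(1-e^{-\lambda j}).
\end{gather*}
Let $I(u,v):=\int_u^vy^{-1-\delta}(1-e^{-y})dy$. The integrand is decreasing and $I(0,\infty)=g$. Hence
\begin{equation}\label{I}
I(1,\infty)\min\{\lambda^\delta,1\}\le\lambda^\delta I(\lambda,\infty)\le\Delta_0(\lambda)\le g\lambda^\delta,\qquad I(0,\lambda)\le\frac{\lambda^{1-\delta}}{1-\delta}.
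\end{equation}

(i) Here $\beta\asymp1$. By \eqref{I},
$$\Delta(\lambda)\asymp N^{-\delta}+\min\{\lambda^\delta,1\},\qquad
\Big|\frac{g\lambda^\delta}{\Delta(\lambda)}-1\Big|\le C(N^{-\delta}+\lambda)(1+\lambda^{-\delta}).$$
Inserting these in \eqref{laplace} gives both claims on $\ell_n$. Next, for $R\ge1$,
$$\frac1{D(e^{-R/n})}-\frac{e^{1-R}}{D(e^{-1/n})}\le\sum_{j<n}U_j\le\frac e{D(e^{-1/n})}.$$
As $D(e^{-R/n})\le CR^\delta D(e^{-1/n})$, a large fixed $R$ gives the claim on $U$.

(ii) Now $\delta\le0.08$, so $I(1,\infty)\ge1/\delta-1/(1-\delta)\ge0.9/\delta$. For $\lambda\le1$ we have $I(0,\lambda)\le1.1\lambda^{2d}$. For $\lambda\ge1$ we have $I(0,\lambda)\le1.1+\log\lambda\le1.2\lambda^{1-2\delta}$. In both cases \eqref{I} yields
$$\frac{g\lambda^\delta}{\Delta_0(\lambda)}\le1+\frac{I(0,\lambda)}{I(\lambda,\infty)}\le1+\frac43\,\delta\lambda^{2d}.$$
The function $\theta\Delta(\lambda)$ is a fixed multiple of $D(e^{-\lambda})$, so it decreases in $\theta$. Comparing with $\theta=1$ gives $\theta\Delta\ge\Delta_0$. Now \eqref{upper} follows from \eqref{laplace}, because $\Gamma(3d)\le1$ and $\Gamma(d)>4/3$.

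Let $0<x<d$. The function $s\mapsto s^{d-1-x}(s+t)^{-d}$ is convex, so its sum over $s\ge1$ is at most its integral over $(1/2,\infty)$. This integral is at most
$$B(x,d-x)\,t^{-x}-q(x)\,t^{-d},\qquad q(x):=\sqrt{2/3}\;\frac{2^{x-d}}{d-x}.$$
Also $(s+t)^{-2d}\le(4t)^{-d}\le0.53\,t^{-d}$. Hence \eqref{upper} gives
$$Pe_x\le\theta\rho(x)\,e_x-\theta\big[\kappa q(x)-0.53\,\delta\rho(x)\big]e_d .$$
Take $x=d/2$. Since $B(d/2,d/2)\le4/d$, we have $\kappa q(d/2)\ge\sqrt{2/3}\;2^{-5/4}\rho_*\ge0.343\rho_*$, while $0.53\,\delta\le0.043$. This proves \eqref{hardy}. If $\rho(x)=1$, the bracket is positive because $\kappa\ge\delta$ and $q(x)\ge1$. \hfill$\Box$

\medskip

\noi{\it Proof of Theorem \ref{efimov}.} (i) By \eqref{hardy}, the positive sequence $f:=b^{1/2}e_{d/2}$ satisfies $Af\le\theta\rho_*f$. Schur's test gives $\|A\|\le\theta\rho_*$, and Theorem~\ref{crit} applies.

For (ii) and (iii) we use the kernel
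$$A^0(s,t):=\kappa(st)^{(d-1)/2}(s+t)^{-d}.$$
In the variable $y=\log s$ it is unitarily equivalent to convolution with $K(y):=\kappa(2\cosh(y/2))^{-d}$. The Fourier transform of $K$ is
$$\widehat K(\tau)=\kappa\,|\Gamma(d/2+i\tau)|^2/\Gamma(d)=\rho(d/2+i\tau).$$
It is even and decreases strictly from $\rho_*$ to $0$ on $[0,\infty)$.

(ii) The entries of $A/\theta$ are nondecreasing in $\theta$, and $A$ is continuous in the Hilbert--Schmidt norm for $\theta<1$. So $\|A\|$ is continuous and strictly increasing. In view of \eqref{HS} and Theorem~\ref{crit}, it suffices to show that $\|A\|>1$ for $\theta$ near $1$.

At $\theta=1$ we have $D(e^{-\lambda})\sim\beta^2g\lambda^\delta$ as $\lambda\to0$. Karamata's Tauberian theorem gives $\sum_{j\le n}U_j\sim n^\delta/(\beta^2g\,\Gamma(1+\delta))$. Therefore
$$\liminf_{n\to\infty}2\beta n^dL_n\ge\frac2{g\,\Gamma(\delta)}\int_0^\infty y^{\delta-1}(1+y)^{d-1}dy=\kappa .$$
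Let $f_s:=s^{-1/2}$ for $M\le s\le Me^R$, and $f_s:=0$ otherwise. At $\theta=1$,
$$\liminf_{M\to\infty}\frac{\langle f,Af\rangle}{\langle f,f\rangle}\ge\frac1R\int_0^R\!\!\int_0^RK(y-y')\,dy\,dy' .$$
The right side tends to $\rho_*>1$ as $R\to\infty$. Fix $R$ and $M$ for which the quotient exceeds $1$. By monotone convergence it exceeds $1$ for $\theta$ near $1$ as well.

(iii) By \eqref{laplace},
$$\langle f,Af\rangle=\frac2{\Gamma(1-d)}\int_0^\infty\Big(\sum_sf_ss^{(d-1)/2}e^{-\lambda s}\Big)^2\frac{\lambda^{-d}}{\Delta(\lambda)}\,d\lambda .$$
So $A\ge0$, and $A/\theta$ is nondecreasing in the operator order. Each ordered eigenvalue is continuous in $\theta$, starts at $0$, and takes the value $1$ at most once. Write $\nu(z;A)$ for the number of eigenvalues of $A$ larger than $z$. Then $\#\{k:\theta_k<\theta\}=\nu(1;A)$, and it suffices to prove
\begin{equation}\label{count}
\nu(1;A)\sim(\omega/\pi)\log N,\qquad\theta\uparrow1 .
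\end{equation}

Regard $A$ as a step kernel on $[1,\infty)^2$. Let $A_N^0$ be the restriction of $A^0$ to $[1,\lfloor N\rfloor+1)^2$. By \eqref{approx}, on the unit square with lower corner $(s,t)$, where $s,t\le N$,
$$|A-A_N^0|\le CA^0(s,t)\big[((s+t)/N)^\delta+(s+t)^{-2d}+s^{-1}+t^{-1}\big].$$
On the other squares we use \eqref{order}. Since $\sum_{s+t=n}A^0(s,t)^2\le C/n$,
\begin{align*}
\|A-A_N^0\|_{HS}^2&\le C\sum_{n\ge1}\frac1n\Big[\min\Big\{\frac nN,\frac Nn\Big\}^{2\delta}+n^{-4d}\Big]+C\sum_{s,t\ge1}s^{d-3}t^{-d-1}\le C .
\end{align*}
Weyl's inequalities now give, for $0<\varepsilon<1$,
$$\nu(1+\varepsilon;A_N^0)-C\varepsilon^{-2}\le\nu(1;A)\le\nu(1-\varepsilon;A_N^0)+C\varepsilon^{-2}.$$

We apply the theorem of Kac, Murdock and Szeg\H o \cite{KMS}. It states that if $K$ is real and even, $K$ and $\widehat K$ are integrable, $z>0$ and $\{\widehat K=z\}$ is a null set, then convolution with $K$ on an interval of length $R\to\infty$ has $(2\pi)^{-1}R\,|\{\widehat K>z\}|+o(R)$ eigenvalues above $z$. Take $R=\log(\lfloor N\rfloor+1)$ and $z=1\pm\varepsilon$, and then let $\varepsilon\to0$. As $\{\widehat K>1\}=(-\omega,\omega)$, we obtain \eqref{count}. \hfill$\Box$

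\section{Third moment}

The example in sec.~3 shows that bounded signed moments need not give a finite absolute moment. We now treat absolute moments, and allow $Q$ to be any Lipschitz function. Put
$$\mu:=\max\{3,|\mu|_3\},\qquad C_\gamma:=\Big(1+4\sum_{l\ge1}l^2\Big(\frac{4\gamma}{(1+\gamma)^2}\Big)^l\Big)^{1/2}<\infty .$$

\begin{theo}\label{third}
Let $Q$ be Lipschitz and $|\mu|_3<\infty$. Assume \eqref{power} with
\begin{equation}\label{cond}
d\ge0.46,\qquad \sqrt{1-2d}\;\max\{1.15\,\mu,\ 3C_\gamma\}\le1-\gamma .
\end{equation}
If $\lip_Q^2\,\theta<\min\{1,1/\rho_*\}$, then $\E|r_0|^3<\infty$.

Condition \eqref{cond} holds for all $d\ge0.46$ when $\gamma\le0.01$ and $|\mu|_3\le3$. For any $\gamma<1$ and any finite $|\mu|_3$, it holds when $d$ is close enough to $1/2$.
\end{theo}

Together with Theorem~\ref{efimov}(ii), this gives the sharp threshold.

\begin{cor}\label{main}
Consider the model \eqref{model}, \eqref{quad}, \eqref{power} with $a\ne0$, $0\le\gamma\le0.01$, $\mu_3=0$ and $|\mu|_3\le3$. Then $\E|r_0|^3<\infty$ for all $\beta$ with $\theta<1$ if and only if $d\ge d_*$.
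\end{cor}

To prove Theorem~\ref{third} we compare the model with a nonnegative process, for which signed and absolute moments coincide. Let $\eta_1,\eta_2,\dots$ be independent symmetric signs, independent of $\{\zeta_t\}$. Put $\xi_0:=1$, $Z_0=\Sigma_0:=0$ and, for $j\ge1$,
$$Z_j:=\sum_{0\le i<j}b_{j-i}\xi_i,\qquad\Sigma_j:=(Z_j^2+\gamma\Sigma_{j-1}^2)^{1/2},\qquad\xi_j:=\eta_j\Sigma_j,\qquad S_j:=\sum_{0\le i<j}\xi_i .$$
Since $\sum_jj^{-1-\delta}>1/\delta$, the condition $\theta<1$ implies
\begin{equation}\label{beta}
\beta^2<\delta(1-\gamma).
\end{equation}

\begin{lem}\label{dual}
Assume \eqref{power} with $\beta>0$, \eqref{cond}, and $\theta<\min\{1,1/\rho_*\}$. Then $Z_j\ge0$ and $S_j\ge0$ for all $j$, and
$$\sup_j\E S_j^3<\infty,\qquad G:=\sum_{j\ge1}\E Z_j\Sigma_j^2\le1.15\,\beta .$$
\end{lem}

\noi{\it Proof.} Put $\epsilon:=2^{1-d}\beta$, $u_0:=1$ and $u_j:=b_j/\epsilon=(2j)^{d-1}$. The sequence $(u_j)_{j\ge0}$ is log-convex. Kaluza's theorem \cite{Kal} states that for such a sequence the numbers $f_l$ defined by $u_j=\sum_{l=1}^jf_lu_{j-l}$, $j\ge1$, are nonnegative. As $u_j$ is bounded, $\sum_lf_l\le1$. From the definition of $Z_j$,
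\begin{equation}\label{AR}
Z_j=\sum_{0\le i<j}f_{j-i}w_i,\qquad w_i:=Z_i+\epsilon\xi_i .
\end{equation}

We claim that $\epsilon\Sigma_j\le\frac{1-\gamma}2Z_j$ for all $j\ge0$. This is clear for $j=0$. Suppose it holds for all $i<j$. Then $w_i\ge\frac{1+\gamma}2Z_i\ge0$ for $i<j$. By \eqref{AR} and induction on $l$,
$$Z_{i+l}\ge\Big(\frac{1+\gamma}2\Big)^lu_lZ_i\ge0\qquad\mbox{for }i<j,\ i+l\le j .$$
Hence $\Sigma_j^2=\sum_{l<j}\gamma^lZ_{j-l}^2\le C_\gamma^2Z_j^2$. By \eqref{beta} and \eqref{cond}, $\epsilon C_\gamma\le1.5\sqrt\delta\,C_\gamma\le(1-\gamma)/2$. This proves the claim. So all $Z_j$ and $w_j$ are nonnegative, and by \eqref{AR},
$$\epsilon S_j=\sum_{i<j}(w_i-Z_i)=\sum_{i<j}w_i\Big(1-\sum_{l<j-i}f_l\Big)\ge0 .$$

For $i\ge0$ and $t\ge1$ let $H_t^{(i)}:=\E\xi_i\Sigma_{i+t}^2$. The computation leading to \eqref{hn} gives $H^{(i)}=2U*(b\chi^{(i)})$, where
$$\chi^{(0)}:=b/2,\qquad\chi_t^{(i)}:=\sum_{l=1}^ib_{t+l}H_l^{(i-l)}\quad(i\ge1).$$
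All these quantities are nonnegative. By \eqref{Pid}, $\sum_{i\le n}\chi^{(i)}\le b/2+P\sum_{i<n}\chi^{(i)}$. Hence
$$\chi:=\sum_{i\ge0}\chi^{(i)}\le\frac12\sum_{k\ge0}P^kb .$$
The matrix $b_t(P^k)_{ts}$ is symmetric, so $\sum_tb_t\chi_t\le\frac12\sum_sb_s^2\Phi_s$. This is finite by Theorems~\ref{efimov}(i) and~\ref{crit}(i). Therefore
$$\E S_j^3=1+3\sum_{0\le i<k<j}\E\xi_i\Sigma_k^2\le1+\frac6{1-\gamma-B_2}\sum_tb_t\chi_t<\infty .$$

By \eqref{hardy} and $b\le\beta e_d$, the sequence $F:=\beta e_{d/2}/0.6$ sat\-is\-fies $F\ge b/2+PF$. Thus $\chi\le F$. Using \eqref{upper},
$$G=\sum_{l\ge1}b_l\sum_{i\ge0}H_l^{(i)}=\sum_{s\ge1}\ell_ss^{d-1}\chi_s\le\frac{\theta\kappa\beta}{0.6}\sum_{s\ge1}s^{-1-d/2}(1+\delta s^{-2d}).$$
The last sum is at most $1+\int_{3/2}^\infty y^{-1.23}dy+0.08\,\pi^2/6<5.1$. Also
$$\theta\kappa=\theta\rho_*/B(d/2,d/2)\le1/B(1/4,1/4)<1/7.4 .$$
Since $5.1/(0.6\cdot7.4)<1.15$, the lemma follows. \hfill$\Box$

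\medskip

\noi{\it Proof of Theorem \ref{third}.} The statements about \eqref{cond} are immediate: for $\gamma\le0.01$ we have $C_\gamma<1.1$, and $3.45\sqrt{0.08}<0.98$.

For any $c_2>\lip_Q$ there is $c$ with $Q^2(x)\le c^2+c_2^2x^2$. Take $c_2$ close to $\lip_Q$, and absorb the factor $c_2\,{\rm sgn}\,\beta$ into $a$ and $\beta$. Then the hypotheses of Lemma~\ref{dual} hold, and
\begin{equation}\label{ineq}
\bar\sigma_t^2\le c^2+Y_t^2+\gamma\bar\sigma_{t-1}^2 .
\end{equation}
By Proposition~\ref{start}(i) and Fatou's lemma, it is enough to bound $\E\bar\sigma_T^3$. Below, $C$ denotes constants that do not depend on $T$.

We use two inequalities, valid for real $v$ and $y$:
\begin{equation}\label{elem}
\E|v+y\zeta_0|^3\le|v|^3+3|v|y^2+|\mu|_3|y|^3,\qquad\E|v+y\eta_1|^3\ge|v|^3+3|v|y^2 .
\end{equation}
The first is Taylor's formula, as the second derivative of $|v|^3$ is $6$-Lipschitz. The second follows from $\E|X|^3\ge|\E X^3|$.

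Fix $T\ge2$. We couple the started process with the auxiliary process run backwards from time $T$. For $0\le s<T$ put
\begin{gather*}
W_s:=\sum_{u=s+1}^T\Big(a+\sum_{v\le s}b_{u-v}\bar r_v\Big)\xi_{T-u},\\
J_s:=\E\big[|W_s|^3+3\gamma|W_s|\,\bar\sigma_s^2\,\Sigma_{T-s-1}^2\big].
\end{gather*}
Then $J_0=|a|^3\E S_T^3\le C$ and $J_{T-1}=\E|Y_T|^3$. For $0<s<T$ and $j:=T-s$,
$$W_s=V_s+\zeta_s\bar\sigma_sZ_j,\qquad W_{s-1}=V_s+\eta_jY_s\Sigma_j,$$
where
$$V_s:=\sum_{u=s+1}^T\Big(a+\sum_{v<s}b_{u-v}\bar r_v\Big)\xi_{T-u}.$$
The variables $V_s,Y_s,\bar\sigma_s,\bar\sigma_{s-1},Z_j,\Sigma_j,\Sigma_{j-1}$ are measurable with respect to ${\cal G}_s:={\cal F}_{s-1}\vee\sigma(\eta_i,i<j)$. This $\sigma$-field is independent of $(\zeta_s,\eta_j)$.

Condition on ${\cal G}_s$, and use \eqref{elem} together with $\E|v+y\zeta_0|\le|v|+|y|$ and $\E|v+y\eta_1|\ge|v|$. This gives
\begin{align*}
J_s&\le\E\big[|V_s|^3+3|V_s|\bar\sigma_s^2\Sigma_j^2+\bar\sigma_s^3Z_j\big(|\mu|_3Z_j^2+3\gamma\Sigma_{j-1}^2\big)\big],\\
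J_{s-1}&\ge\E\big[|V_s|^3+3|V_s|(Y_s^2+\gamma\bar\sigma_{s-1}^2)\Sigma_j^2\big].
\end{align*}
By \eqref{ineq} and the independence of the two processes,
\begin{equation}\label{step}
J_s-J_{s-1}\le3c^2\,\E|V_s|\Sigma_j^2+\mu\,\E\bar\sigma_s^3\;\E Z_j\Sigma_j^2 .
\end{equation}

To sum the first term on the right, observe that $V_s=\E[\Xi\,|\,{\cal G}_s]$, where
$$\Xi:=aS_T+\sum_{0<v<T}\bar r_vZ_{T-v}.$$
Let $\Lambda:=(\sum_{0<j<T}\Sigma_j^2)^{1/2}$. The $\bar r_v$ are orthogonal with bounded variances, so $\E[|\Xi|\,|\,\eta]\le C(S_T+\Lambda)$. Moreover, $\Lambda$ is the square function of the martingale $S_T-1$. Burkholder's inequality \cite{Bur} gives $\E\Lambda^3\le C\,\E|S_T-1|^3$, which is bounded by Lemma~\ref{dual}. Consequently,
$$\sum_{0<s<T}\E|V_s|\Sigma_{T-s}^2\le\E|\Xi|\Lambda^2\le C .$$

Let $M_T:=\max_{1\le s\le T}(\E|Y_s|^3)^{1/3}$, which is finite. By \eqref{ineq} and Minkowski's inequality, $\E\bar\sigma_s^3\le((c^2+M_T^2)/(1-\gamma))^{3/2}$ for $s\le T$. Summing \eqref{step}, for each horizon up to $T$, we arrive at
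$$M_T^3\le C+\frac{\mu G}{(1-\gamma)^{3/2}}\,(c^2+M_T^2)^{3/2}.$$
By Lemma~\ref{dual}, \eqref{beta} and \eqref{cond},
$$\frac{\mu G}{(1-\gamma)^{3/2}}<\frac{1.15\,\mu\sqrt\delta}{1-\gamma}\le1 .$$
Hence $M_T$ is bounded, and so is $\E\bar\sigma_T^3$. \hfill$\Box$

\begin{rem}{\rm
The bound $|\mu|_3\le3$ holds for the standardized Gaussian, uniform and Laplace laws, and for Student's law with at least $4$ degrees of freedom. Some bound is needed in Corollary~\ref{main}, since for symmetric innovations $\E|r_1|^3\ge|\mu|_3|\beta|^3\E|r_0|^3$. The restriction on $\gamma$ comes from the proof. We do not know whether $d\ge d_*$ is sufficient in Corollary~\ref{main} for every $\gamma$. By Theorem~\ref{efimov}(ii), it is always necessary.}
\end{rem}

\begin{rem}{\rm
The model (Q1) fitted in (\cite{GS}, sec.~5) has Gaussian innovations, $\gamma=0$, $\beta=0.2099$ and $d=0.4648$. Then $\theta\approx0.65$ and $1/\rho_*\approx0.80$. So its third moment is finite by Theorem~\ref{third}, and $h_t$ has the sign of $a\beta$ at every lag by Theorem~\ref{lev}. Since $d<d_*$, the same model with a larger $\beta$ loses its third moment before its variance.}
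\end{rem}

\section{Skewness}

We return to the GQARCH model with $a\ne0$, $|\mu|_3<\infty$ and $\mu_3=0$. For $n\ge2$ define
\begin{equation}\label{skewdef}
{\cal S}_n:=\lim_{k\to\infty}\frac{\E(\bar r_{k+1}+\dots+\bar r_{k+n})^3}{(nm_2)^{3/2}}=\frac3{(nm_2)^{3/2}}\sum_{0<t<n}(n-t)h_t^\infty .
\end{equation}
By Proposition~\ref{start}, this is the skewness of $r_1+\dots+r_n$ whenever $\E|r_0|^3<\infty$, in particular under the conditions of Theorem~\ref{third}.

On $(0,d)$ the function $\rho$ is strictly convex, symmetric about $d/2$, and tends to infinity at both ends. So for $d>d_*$ there is a unique $x_0\in(0,d/2)$ with $\rho(x_0)=1$. Recall that $N=(1-\theta)^{-1/\delta}$.

\begin{theo}\label{skew}
Assume \eqref{power} with $d>d_*$, and let $0\le\gamma<1$. Then $x_0>\delta$, and ${\cal S}_n$ has the sign of $a\beta$. Uniformly in $1/2\le\theta<1$ and $n\ge2$,
$$|{\cal S}_n|\asymp\frac{|a|}{\sqrt{a^2+c^2}}\begin{cases}(N/n)^{x_0-\delta/2},&n\le N,\\ (N/n)^{\delta/2},&n\ge N.\end{cases}$$
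\end{theo}

Thus the long memory rate $n^{d-1/2}$ appears only beyond the horizon $N$. At a fixed horizon, $|{\cal S}_n|$ diverges like $(1-\theta)^{1/2-x_0/\delta}$ as $\theta\uparrow1$.

\medskip

\noi{\it Proof.} Take $a,\beta>0$. We have $\delta<d/2$ and
$$\rho(\delta)=\frac{2\Gamma(1+\delta)}{\Gamma(2d)}\cdot\frac{\Gamma(d-\delta)}{\Gamma(1-d)}>1,$$
since both factors exceed $1$. Hence $x_0>\delta$. The main step is to prove
\begin{equation}\label{Phi}
\Phi_t\asymp1+(N/t)^{x_0}.
\end{equation}

{\it Upper bound.} Let $w_t:=\min\{(N/t)^{x_0},(N/t)^{d/2}\}$. For $t>N$, \eqref{hardy} gives $w_t-(Pw)_t\ge(1-\rho_*)w_t$. For $t\le N$, the inequality $Pe_{x_0}\le e_{x_0}$ and \eqref{order} give
$$w_t-(Pw)_t\ge\sum_{2N\le s\le4N}P_{ts}\big[(N/s)^{x_0}-(N/s)^{d/2}\big]\ge1/C .$$
Let $v$ be the indicator of $\{t>N\}$. By \eqref{order}, $(Pv)_t\le C\min\{1,(N/t)^\delta\}$. So $2(v-Pv)$ is bounded below by $-C$ everywhere, and by $1$ when $t$ exceeds a fixed multiple of $N$. For a large constant $C_1$, the sequence $F:=2v+C_1w$ therefore satisfies $F\ge\1+PF$. Hence $\Phi\le F$.

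{\it Lower bound.} Put $\alpha:=\min\{\delta/3,\ d/2-x_0\}$. The numbers $x_0$ and $x_0\pm\alpha$ lie in $(2\alpha,d)$, and
$$c_1:=\min\{1-\rho(x_0+\alpha),\ \rho(x_0-\alpha)-1\}>0 .$$
Let $R\ge1$ be a large constant and $N':=R^{-1/\alpha}N$. Let $x$ be any of the three numbers above, and $1\le t\le N'$. Using \eqref{approx} and comparing the sum with an integral, we get
\begin{equation}\label{sum}
\sum_{s\le N'}P_{ts}s^{-x}=\rho(x)t^{-x}+O\big(t^{-d}+(t/N)^{2\alpha}t^{-x}+(N')^{-x}\big),
\end{equation}
with a constant independent of $R$. Define
$$z_t:=t^{-x_0}\big(1-Rt^{-\alpha}+R(t/N)^\alpha\big),$$
and let $f_t:=\max\{z_t,0\}$ for $t\le N'$ and $f_t:=0$ otherwise.

If $f_t>0$, then $R(t/N)^\alpha\le1$ and $Rt^{-\alpha}\le2$. For such $t$, \eqref{sum} yields
\begin{align*}
(Pf)_t-f_t\ \ge\ &c_1Rt^{-x_0}\big(t^{-\alpha}+(t/N)^\alpha\big)\\
&-CRt^{-d}-C(t/N)^{2\alpha}t^{-x_0}-C(R)N^{-x_0}.
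\end{align*}
Here $t\ge(R/2)^{1/\alpha}$ and $x_0+\alpha<d$. So for large $R$ the first term dominates the second and third. Fix such an $R$. Then $f\le Pf+CN^{-x_0}\1$ at every $t$. Since $f$ is bounded and $P^k\1\to0$, iteration gives $f\le CN^{-x_0}\Phi$.

This proves the lower bound in \eqref{Phi} for $(2R)^{1/\alpha}\le t\le N'$, where $f_t\ge t^{-x_0}/2$. It extends to smaller $t$ because $\Phi_t$ is nonincreasing, as $\ell_n$ is. For $t>N'$, and for bounded $N$, it follows from $\Phi\ge1$.

Finally, \eqref{hinf}, \eqref{order} and \eqref{Phi} give
$$\sum_{t\le n}h_t^\infty=2am_2\sum_{s\le n}b_s\Phi_s\sum_{j\le n-s}U_j\asymp am_2\,n^d\big(1+(N/n)^{x_0}\big)\min\{n,N\}^\delta .$$
For $n\ge2$, the sum in \eqref{skewdef} is of order $n$ times this quantity. Substituting $m_2=(a^2+c^2)N^\delta/(1-\gamma)$ completes the proof. \hfill$\Box$

\end{document}
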